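\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newcommand{\e}{\varepsilon}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\I}[1]{\mathbf{1}\{#1\}}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption}{Sparse LPN assumption}

\title{Tight Sample Bounds for Polynomial-Time\\ Multi-Class Margin Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
If running time is ignored, about $k$ examples suffice to learn a $k$-class linear classifier with a fixed margin $\delta$. We determine the dependence on $k$ for polynomial-time learners. Suppose that every point has margin $\delta$ and keeps its label with probability at least $\beta$, the remaining labels being arbitrary. Under the sparse learning parity with noise (LPN) assumption, $k^{\Theta(\min\{1/\beta,\,\delta^{-2/3}\})}$ examples are necessary and sufficient. For an integer $t$ with $1/t<\beta<1/(t-1)$ and small $\delta$ the exponent is exactly $t/2$. Hence no efficient learner attains an agnostic margin bound that is a fixed polynomial in $k$. In contrast, twice the margin error is attainable efficiently, for every distribution, from a number of examples nearly linear in $k$.
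\end{abstract}
\qquad {\bf Keywords:} statistical learning, multi-class classification, excess risk bound, computational sample complexity

\section{Introduction}
A risk bound is meant to tell us how much data a learning algorithm needs. In multi-class problems the critical parameter is the number of classes $k$, which can be very large.

For margin classifiers the statistical role of $k$ is now well understood. The bound of Koltchinskii \& Panchenko \cite{KP} has order $k^2/(\delta\sqrt n)$ for linear scores, where $\delta$ is the margin and $n$ the sample size. Maximov \& Reshetova \cite{MR}, and independently Kuznetsov et al.\ \cite{KMS}, replaced $k^2$ by $k$, and \cite{MR} shows that this is tight for Rademacher bounds over general score classes. For linear and kernel scores the order is $\sqrt{k/n}/\delta$ up to logarithms \cite{Zhang,Lei,FR}.

To turn any of these bounds into a guarantee relative to the best classifier, one minimizes the empirical margin error. For two classes and a fixed margin this can be done, with a slight loss of margin, in polynomial time \cite{BS}. For many classes the natural search is exponential in $k$. The question of \cite{MR}, namely which dependence on $k$ is unavoidable, has therefore remained open for efficient algorithms. We show that the answer is very different from the statistical one.

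\paragraph{Contribution.} We prove
\begin{itemize}
\item[$a)$] upper bounds for one polynomial-time algorithm. If all points have margin $\delta$ and keep their labels with probability at least $\beta>1/t$, it needs $\tilde O(k^{t/2})$ examples. It also succeeds with $k^{O(\delta^{-2/3})}$ examples, however small the constant $\beta$ is. For an arbitrary distribution it comes within a factor $t/(t-1)$ of the best margin error from $\tilde O(k^{t/2})$ examples;
\item[$b)$] lower bounds showing that both exponents, $t/2$ and $\Theta(\delta^{-2/3})$, are optimal. They hold for all polynomial-time learners, proper or not, under the sparse LPN assumption, and they have an unconditional counterpart for statistical query learners.
\end{itemize}
For small margins, nearly linear dependence on $k$ is thus available when the noise rate is below $1/2$, and the exponent jumps to $3/2$ just above it.

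\paragraph{Paper structure.} Section 2 states the main theorem and proves the upper bounds and then the lower bounds. Section 3 compares them with earlier work, and Section 4 lists what remains open.

\section{Multi-class learning guarantees in polynomial time}

Let $P$ be a distribution of pairs $(x,y)$, with $x$ in the unit ball of $\bR^d$ and $y\in[k]=\{1,\dots,k\}$. A hypothesis is a tuple $W=(w_1,\dots,w_k)$ with $\|w_j\|\le1$ for all $j$. This is the kernel class of \cite{MR} with $p=\infty$. Its margin and its prediction are
\[
m_W(x,y)=\ip{w_y,x}-\max_{j\ne y}\ip{w_j,x},\qquad h_W(x)=\arg\max_j\ip{w_j,x}.
\]
A learner receives i.i.d.\ examples and may return any classifier $\hat h$. We ask for the guarantee
\begin{equation}\label{eq:goal}
\bE\,P\{\hat h(x)\ne y\}\le P\{m_W<\delta\}+\e .
\end{equation}
For $\delta,\beta\in(0,1]$ call the pair $(P,W)$ \emph{$(\delta,\beta)$-regular} if, for almost every $x$,
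\[
m_W(x,h_W(x))\ge\delta\qquad\text{and}\qquad P\{y=h_W(x)\mid x\}\ge\beta .
\]
This is the bounded (Massart) noise model, except that the noise rate $1-\beta$ may exceed $1/2$. For a regular pair, $P\{m_W<\delta\}$ is the risk of $h_W$.

The parameters $\delta,\beta,\e$ are fixed while $k$ and $d$ grow. Constants in $O(\cdot)$ may depend on fixed parameters but not on $k$ or $d$, and $c,C$ are positive absolute constants. A learner is \emph{efficient} if training and prediction take time polynomial in $k$ and $d$. As usual, we ignore rounding errors.

Let $\kappa(\delta,\beta)$ be the infimum of all $a$ such that, for every $\e>0$, some efficient learner with $O(k^a)$ examples satisfies \eqref{eq:goal} for all $(\delta,\beta)$-regular pairs. Define $\kappa(\delta)$ in the same way for all pairs $(P,W)$.

Without the efficiency requirement both exponents equal $1$. The upper bound follows from \cite{FR}. For the lower bound, label the basis vectors $e_1,\dots,e_k$ by a random permutation: this has margin $1$, and $k/2$ examples leave half of the points unseen. In particular $\kappa(\delta)\ge\kappa(\delta,\beta)\ge1$.

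If $\mathrm P=\mathrm{NP}$ then $\kappa=1$, so lower bounds need an assumption. Fix $t\ge3$ and a prime $q$. An \emph{equation} is a triple $(j,\lambda,r)$, where $j$ is a uniform $t$-tuple of distinct indices in $[N]$ and $\lambda$ is uniform in $(\bF_q\setminus\{0\})^t$. In the \emph{null} model $r$ is uniform in $\bF_q$. In the \emph{planted} model all equations share a uniform secret $z\in\bF_q^N$, and $r=\sum_a\lambda_az_{j_a}$ with probability $1/2$, while otherwise $r$ is uniform.

\begin{assumption}
For all $t\ge3$, primes $q$ and $a<t/2$, every randomized polynomial-time algorithm given $O(N^a)$ equations distinguishes the two models with advantage $o(1)$.
\end{assumption}

For $q=2$ this is the standard hardness of noisy random $t$-XOR, which goes back to \cite{Feige,Alek} and is supported by sum-of-squares lower bounds \cite{KMOW}. For larger fields see \cite{DIJL}.

\begin{theorem}\label{thm:main}
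Under the sparse LPN assumption:
\begin{itemize}
\item[$a)$] for all $\delta,\beta\in(0,1]$,
\[
c\min\{1/\beta,\ \delta^{-2/3}\}\le\kappa(\delta,\beta)\le C\min\{1/\beta,\ \delta^{-2/3}\};
\]
\item[$b)$] if $t\ge2$ is an integer, $\frac1t<\beta<\frac1{t-1}$ and $\delta\le\frac13t^{-3/2}$, then $\kappa(\delta,\beta)=t/2$;
\item[$c)$] $c\,\delta^{-2/3}\le\kappa(\delta)\le C\delta^{-2}$.
\end{itemize}
Parts $a)$ and $c)$ use the assumption only for $q=2$.
\end{theorem}

By part $c)$, there are no $a,b>0$ such that efficient learners have excess risk $O(k^a/n^b)$ over the margin error for every fixed $\delta$. The upper bounds are unconditional, and we prove them first.

\begin{theorem}\label{thm:upper}
Let $k\ge t\ge2$ and $\delta,\beta,\e\in(0,1]$. There are efficient learners that
\begin{itemize}
\item[$a)$] satisfy \eqref{eq:goal} for all $(\delta,\beta)$-regular pairs from $O(k^{t/2}\log^2k)$ examples, if $\beta>1/t$;
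\item[$b)$] satisfy \eqref{eq:goal} for all $(\delta,\beta)$-regular pairs from $O(k^{C\delta^{-2/3}})$ examples;
\item[$c)$] have expected risk at most $\frac t{t-1}P\{m_W<\delta\}+\e$ for all pairs $(P,W)$, from $O(k^{t/2}\log^2k)$ examples;
\item[$d)$] satisfy \eqref{eq:goal} for all pairs $(P,W)$ from $O(k^{C\delta^{-2}})$ examples.
\end{itemize}
\end{theorem}

The learner never searches for $W$. It maintains a forecast of the label distribution, and corrects it until no test that inspects a few labels at a time can tell a true label from a forecast one. Inspecting $s+1$ labels costs about $k^{(s+1)/2}$ examples, so the main task will be to show that few labels suffice. Three lemmas construct the forecast. Write $\|A\|_{\infty\to1}=\max a^\top Ab$, the maximum being over vectors with entries in $[-1,1]$.

\begin{lemma}\label{lem:matrix}
Let $A$ be a random $R\times R$ matrix, $R\ge2$, with at most $\mu\le R$ nonzero entries. Suppose that no two of them share a row or a column, and that each is at most $1/\mu$ in absolute value. For $\gamma\in(0,1)$, from $O(\gamma^{-2}(R/\mu)\log R)$ independent copies of $A$ one can compute in polynomial time sign vectors $a,b$ with
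\[\bE\,a^\top(\bE A)b\ge\tfrac12\|\bE A\|_{\infty\to1}-\gamma .\]
\end{lemma}
\begin{proof}
Let $\bar A$ be the mean of copies $A_1,\dots,A_n$. The randomized algorithm of Alon \& Naor \cite{AN} finds sign vectors for which $a^\top\bar Ab$ has expectation at least $\frac12\|\bar A\|_{\infty\to1}$. By Jensen's inequality it suffices to show that $\bE\|\bar A-\bE A\|_{\infty\to1}\le\gamma$. By symmetrization the left side is at most $\frac2n\bE\|\sum_i\epsilon_iA_i\|_{\infty\to1}$, with Rademacher signs $\epsilon_i$.

Condition on the $A_i$ and put $\rho=n\mu/R$. Let $D_1$ be diagonal, its $p$-th entry being $\rho$ plus the number of $A_i$ with a nonzero $p$-th row. Define $D_2$ likewise for columns, and let $B_i=D_1^{-1/2}A_iD_2^{-1/2}$. Both traces are at most $2n\mu$, so
\[\Big\|\sum_i\epsilon_iA_i\Big\|_{\infty\to1}\le2n\mu\Big\|\sum_i\epsilon_iB_i\Big\|_{\rm op}.\]
The matrices $\sum B_iB_i^\top$ and $\sum B_i^\top B_i$ are diagonal, with norms at most $v=1/(\mu^2\rho)$. The matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp} gives $\bE\|\sum\epsilon_iB_i\|_{\rm op}\le\sqrt{2v\log(2R)}$. Thus $\bE\|\bar A-\bE A\|_{\infty\to1}\le4\sqrt{2R\log(2R)/(n\mu)}$.
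\end{proof}

A \emph{box} is a function on $[k]^{s+1}$ of the form $\prod_{i=0}^sa_i(j_i)$ with $a_i:[k]\to[-1,1]$.

\begin{lemma}\label{lem:box}
Fix $s\ge1$. Let $(J,\xi)$ be random in $[k]^{s+1}\times[-1,1]$, write $\ip g=\bE\,\xi g(J)$, and let $v$ be the maximum of $\ip g$ over boxes. From $O(\gamma^{-4}k^{(s+1)/2}\log k)$ copies of $(J,\xi)$ one can compute, in time polynomial in $k/\gamma$, a function $g:[k]^{s+1}\to[-1,1]$ with $\bE\ip g\ge v^2/6-\gamma$.
\end{lemma}
\begin{proof}
If $s+1$ is even, split $J$ into halves $J',J''$. Apply Lemma~\ref{lem:matrix} to $A=\xi e_{J'}e_{J''}^\top$ with $\mu=1$, and return $g=a_{J'}b_{J''}$.

Otherwise write $J=(i,j,l)$ with $i,j\in[N]$, $N=k^{s/2}$ and $l\in[k]$. Let $\alpha(i)\alpha'(j)\alpha''(l)$ be an optimal box. Put $\mu=\lceil N/\sqrt k\rceil$ and $n_0=\lceil k\mu/\gamma\rceil$. Draw a pilot sample of size $n_0$, and split the domain into three regions. In $E_1$ the pair $(i,l)$ occurs in the pilot sample. In $E_2$ it does not, but $(j,l)$ does. The rest is $E_3$. Let $v_1,v_2,v_3$ be the absolute contributions of the regions to the value of the optimal box, so that $v\le v_1+v_2+v_3$.

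On $E_1$ use the at most $n_0$ observed pairs $(i,l)$ as rows and $j$ as the column. Given the pilot sample, Lemma~\ref{lem:matrix} with $R=n_0$ and one nonzero entry yields $g_1$, supported on $E_1$, with $\bE\ip{g_1}\ge v_1/2-\gamma$. We obtain $g_2$ in the same way.

For $E_3$ take a fresh infinite sequence of copies, of which the algorithm reads the first $n_0$. The \emph{anchors} of $l$ are the first $\mu$ copies $(i_a,j_a,l,\xi_a)$ with third coordinate $l$. An anchor is \emph{kept} if all $\mu$ anchors of $l$ were read, it lies in $E_3$, and no other anchor of $l$ has the same $i$ or the same $j$. Define the $N^2\times N^2$ matrix
\[
B(i,j,l)=\frac{\I{(i,j,l)\in E_3}}{\mu}\sum_{\text{kept anchors }a\text{ of }l}\xi_a\,e_{(i,j_a)}e_{(i_a,j)}^\top .
\]
Given the pilot sample and the anchors, $A=\xi B(J)$ satisfies the conditions of Lemma~\ref{lem:matrix}, with $R/\mu\le k^{(s+1)/2}$. Let $g_3=a^\top B(\cdot)b$ for the resulting $a,b$.

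We bound $\|\bE A\|_{\infty\to1}$ from below using the vector $f(i,j)=\alpha(i)\alpha'(j)$. Write $\pi$ for the law of $J$ and its marginals. Since $f(i,j_a)f(i_a,j)=f(i,j)f(i_a,j_a)$, we have $f^\top(\bE A)f=\sum_l\pi(l)\zeta_l\hat\zeta_l$, where
\[
\zeta_l=\bE[\xi f(i,j)\I{J\in E_3}\mid l],\qquad
\hat\zeta_l=\frac1\mu\sum_{\text{kept anchors }a\text{ of }l}\xi_af(i_a,j_a).
\]
If every anchor in $E_3$ were kept, $\hat\zeta_l$ would be unbiased for $\zeta_l$. We estimate the probability that an anchor lies in $E_3$ and is not kept, averaged over $l\sim\pi$ and the pilot sample.

Among $n_0+1$ copies, at most $k\mu$ have a value of $l$ that occurs at most $\mu$ times. By exchangeability, the anchors are not all read with probability at most $k\mu/n_0\le\gamma$. An anchor lies in $E_3$ and shares its $i$ with another with probability at most
\[
\sum_l\pi(l)\,\mu\sum_i\pi(i\mid l)^2(1-\pi(i,l))^{n_0}\le\frac\mu{n_0}\sum_{l,i}\pi(i\mid l)\le\gamma ,
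\]
because $u(1-u)^{n_0}\le1/n_0$ on $[0,1]$. The same holds for $j$. By Cauchy--Schwarz, $\sum_l\pi(l)\zeta_l^2\ge v_3^2$. Hence $\bE\ip{g_3}\ge\frac12(\bE v_3^2-3\gamma)-\gamma$.

The three functions have disjoint supports, and $g=g_1+g_2+g_3$ satisfies
\[\bE\ip g\ge\tfrac12\bE(v_1^2+v_2^2+v_3^2)-5\gamma\ge v^2/6-5\gamma .\]
It remains to rescale $\gamma$.
\end{proof}

The learner sees $x$ only through random signs. By adding a coordinate on which $W$ vanishes, assume that $\|x\|=1$. A \emph{sketch} of length $m$ is the map $b(x)=(\sign\ip{G_i,x})_{i\le m}$, with independent standard Gaussian vectors $G_i$. It determines the estimate $\hat x=\frac{\sqrt{\pi/2}}m\sum_ib_i(x)G_i$. For fixed $x$ and $\|w\|\le1$,
\begin{equation}\label{eq:sketch}
\bP\{|\ip{w,\hat x-x}|>u\}\le2e^{-mu^2/(4\pi)} .
\end{equation}
Indeed, $Z=\sqrt{\pi/2}\,b_i(x)\ip{w,G_i}$ has mean $\ip{w,x}$, and $\epsilon Z$ is Gaussian for an independent sign $\epsilon$. So $\bE e^{\lambda(Z-\bE Z)}\le\bE e^{2\lambda\epsilon Z}\le e^{\pi\lambda^2}$, and Chernoff's bound applies.

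A \emph{forecast} $p$ assigns to each $x$ a distribution $p(\cdot\mid x)$ on $[k]$. Fix integers $t\ge2$ and $s\ge1$. The \emph{list} $L_1(x),\dots,L_{t-1}(x)$ consists of the $t-1$ most probable labels in decreasing order, with ties broken by index. Put $\rank(x,j)=a$ if $j=L_a(x)$, and $\rank(x,j)=t$ for labels outside the list. The latter have $p(j\mid x)\le1/t$.

A \emph{probe} is a triple $\phi=(b_0,\rho,I)$ with $b_0\in\{\pm1\}^m$, $\rho\in[t]$ and $I\in[t-1]^s\cup\{*\}$. Its \emph{rivals} $R=(R_1,\dots,R_s)$ are $L_{I_1}(x),\dots,L_{I_s}(x)$, or $s$ independent draws from $p(\cdot\mid x)$ if $I=*$. A probe and a function $g:[k]^{s+1}\to[-1,1]$ define the test
\[
T_{\phi,g}(x,j)=\I{b(x)=b_0,\ \rank(x,j)=\rho}\ \bE[g(j,R)\mid x].
\]
Let $y'\sim p(\cdot\mid x)$ be independent of $y$ and $R$ given $x$. For fixed $p$ and $b$ put
\[
\cor(T)=\bE[T(x,y)-T(x,y')],\qquad v_\phi=\max_{g\text{ a box}}\cor(T_{\phi,g}),\qquad V(p,b)=\sum_\phi v_\phi .
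\]
Call $T$ \emph{$K$-simple} if it is a sum of tests $T_{\phi,g}$ with boxes $g$, at most $K$ of them for each pair $(b_0,\rho)$. Boxes are closed under negation, so such a $T$ has $|\cor(T)|\le KV(p,b)$.

\begin{lemma}\label{lem:boost}
Fix $t$, $s$ and $\eta\in(0,1)$. From $O(2^{12m}k^{(s+1)/2}\log^2k)$ examples one can construct a forecast $p$ with $\bE V(p,b)\le\eta$, where $b$ is a sketch of length $m$ independent of $p$. Construction and evaluation take time polynomial in $2^m$, $k$ and $d$.
\end{lemma}
\begin{proof}
Let $M\le2^mt^{s+1}$ be the number of probes and $\gamma=\eta^2/(42M^2)$. Start from the uniform forecast and perform $\lceil\gamma^{-2}\log k\rceil$ rounds. Each round uses a fresh sketch, a uniformly random probe $\phi$ and fresh examples.

For each example take $(j,\epsilon)=(y,1)$ or $(y',-1)$ with equal probabilities, and set
\[J=(j,R),\qquad\xi=\epsilon\,\I{b(x)=b_0,\ \rank(x,j)=\rho}.\]
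Then $\cor(T_{\phi,g})=2\ip g$. Lemma~\ref{lem:box} yields a test $T=T_{\phi,g}$ with $\bE\cor(T)\ge v_\phi^2/12-2\gamma$. Multiply $p(j\mid x)$ by $e^{\gamma T(x,j)}$ and normalize.

By Hoeffding's lemma this lowers the loss $-\bE\log p(y\mid x)$ by at least $\gamma\cor(T)-\gamma^2/2$. The loss starts at $\log k$ and is nonnegative, so the average of $\bE\cor(T)$ over the rounds is at most $3\gamma/2$. Return the forecast held at the start of a uniformly random round. It is independent of the sketch and the probe of that round, and $\bE v_\phi^2\le42\gamma$. Thus $\bE V=M\,\bE v_\phi\le\eta$. The forecast is evaluated at a point by replaying the updates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
In each part we apply Lemma~\ref{lem:boost} with a small constant $\eta$ and return $\hat h=L_1$. Expectations now include the randomness of $p$ and of the independent sketch $b$. Constants in $O(\eta)$ and $O(\sqrt\eta)$ depend only on $\delta,\beta,t$. Write $h=h_W(x)$ and $p^*=p(L_1(x)\mid x)$. The test $\I{\rank(x,j)=1}$ is $1$-simple, so
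\begin{equation}\label{eq:top}
\bP\{\hat h(x)=y\}\ge\bE p^*-\eta .
\end{equation}
It remains to bound $\bE p^*$ from below.

\emph{Levels.} The sketch has a fine part and a coarse part. The fine part has $\lceil64\pi\delta^{-2}\log(2/\eta)\rceil$ bits and gives an estimate $\hat x$. Call a label $j$ \emph{accurate} if $|\ip{w_j,\hat x-x}|\le\delta/4$. By \eqref{eq:sketch}, a label chosen independently of $b$ is accurate with probability at least $1-\eta$. This applies to $h$, $y$, $y'$, the list and the rivals.

The coarse part depends on a parameter $\Delta\le1$. It has $\lceil4\pi\Delta^{-2}\log(2k/\eta)\rceil$ bits and gives an estimate $\tilde x$. With probability at least $1-\eta$,
\begin{equation}\label{eq:coarse}
\max_j|\ip{w_j,\tilde x-x}|\le\Delta .
\end{equation}
Altogether $2^m=O(k^{9/\Delta^2})$. For $\Delta=1$ we omit the coarse part and take $\tilde x=0$. Then \eqref{eq:coarse} always holds and $2^m=O(1)$.

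Let $\ell=\lfloor4\Delta/\delta\rfloor+3$. The \emph{level} $\sigma(j)$ is the element of $\{0,\dots,\ell\}$ nearest to
\[
\Big\lfloor\frac2\delta\Big(\ip{w_j,\hat x}-\max_i\ip{w_i,\tilde x}+\Delta\Big)\Big\rfloor+2 .
\]
Levels are used only in the analysis, and they depend on $x$ only through $b(x)$. If \eqref{eq:coarse} holds and $h$ is accurate, the displayed integer for $j=h$ lies in $[1,\ell]$. If moreover $m_W(x,h)\ge\delta$, then every accurate $j\neq h$ has $\ip{w_h-w_j,\hat x}\ge\delta/2$, and so
\begin{equation}\label{eq:levels}
\sigma(j)<\sigma(h)\qquad\text{for every accurate }j\ne h .
\end{equation}

\emph{Parts a) and b).} For $0\le l\le\ell$ we need a function $Q_l(x)$ with two properties. It equals $1$ if no label in the list has level above $l$. It equals $0$ if the highest level in the list exceeds $l$ and is attained exactly once. In part $a)$ take
\[
\Delta=1,\quad s=t-1,\quad K=1,\quad Q_l=\prod_{a<t}\I{\sigma(L_a)\le l}.
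\]
In part $b)$ take $t=\lfloor1/\beta\rfloor+1$, assume $k\ge t$ (for bounded $k$ use part $d)$), and let
\[
\Delta=\delta^{1/3},\quad s=\ell,\quad K=t^\ell,\quad Q_l=\prod_{l'=l+1}^{\ell}\Big(1-\sum_{a<t}\I{\sigma(L_a)=l'}\Big).
\]
This product expands into at most $K$ signed terms. Each involves at most $\ell$ labels, however long the list is. In both cases the function $S_l(x,j)=\I{\sigma(j)=l}Q_l(x)$ is $K$-simple and bounded by $K$. Lemma~\ref{lem:boost} gives the stated sample sizes. In part $b)$ the exponent is $O(\Delta^{-2}+\Delta/\delta)$, and our choice of $\Delta$ balances the two terms.

Let $\mathcal G$ be the event that \eqref{eq:coarse} holds and $h,y,y',L_1,\dots,L_{t-1}$ are accurate. It fails with probability at most $(t+3)\eta$. Let $U$ be the event that $h$ is not in the list. We claim that on $\mathcal G\setminus(U\cap\{\sigma(h)>l\})$,
\begin{equation}\label{eq:ident}
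S_l(x,j)=\I{j=h,\ \sigma(h)=l}\qquad\text{for }j\in\{y,y'\}.
\end{equation}
If $\sigma(h)\le l$, then \eqref{eq:levels} gives $Q_l=1$ and shows that $\sigma(j)=l$ forces $j=h$. If $\sigma(h)>l$ and $h$ is in the list, then \eqref{eq:levels} gives $Q_l=0$, and both sides vanish. This proves the claim.

We now show that $U$ is rare, working from the top level down. Put
\[u_l=\bP\{U,\ \sigma(h)=l\},\qquad r_l=(t+4)\eta+\sum_{l'\ge l}u_{l'} .\]
The test $S_l(x,j)\I{\rank(x,j)=t}$ is $K$-simple, so its expected correlation is at most $K\eta$. The two sides of \eqref{eq:ident} always differ by at most $2K$. Therefore
\[
\bE\Big[\I{U,\ \sigma(h)=l}\big(P\{y=h\mid x\}-p(h\mid x)\big)\Big]\le4Kr_{l+1}.
\]
On $U$ we have $p(h\mid x)\le1/t$, so the left side is at least $(\beta-1/t)u_l$. Hence
\[r_l\le\Big(1+\frac{4K}{\beta-1/t}\Big)r_{l+1}.\]
Since $r_{\ell+1}=(t+4)\eta$, it follows that $r_0=O(\eta)$.

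Apply the same estimate to $S_l$ itself and sum over $l$. This gives
\[\bP\{y=h\}\le\bP\{y'=h\}+4K(\ell+1)r_0\le\bE p^*+O(\eta).\]
Together with \eqref{eq:top}, it proves \eqref{eq:goal} for small $\eta$.

\emph{Part c).} Take $\Delta=1$ and $s=t-1$, and use the random rivals. Let $B=\lceil\eta^{-1/2}\rceil$. Refine the levels to $\sigma'(j)=B\sigma(j)+\tau_j$, with independent uniform $\tau_j\in\{0,\dots,B-1\}$. Consider
\[T(x,j)=\bP_R\{\sigma'(R_a)\le\sigma'(j)\text{ for all }a\}.\]
Splitting by the value of $\sigma'(j)$ shows that $T$ is $(\ell+1)B$-simple. If $m_W(x,y)\ge\delta$, then $y=h$, and by \eqref{eq:levels} the event holds for $j=y$ whenever $y$ and the rivals are accurate. Thus
\[P\{m_W\ge\delta\}\le\bE T(x,y)+t\eta\le\bE T(x,y')+O(\sqrt\eta).\]

For given $x$, sort the labels by increasing $\sigma'$, with ties broken by index. Let $F_i$ be the forecast probability of the first $i$ labels. A rival other than $y'$ ties with $y'$ with probability at most $1/B$, so
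\[\bE T(x,y')\le\bE\sum_i(F_i-F_{i-1})F_i^{t-1}+t/B .\]
For $0\le u\le v$ we have $v^t-u^t\ge(v-u)(v^{t-1}+(t-1)u^{t-1})$, that is,
\[t(v-u)v^{t-1}\le v^t-u^t+(t-1)(v-u)(v^{t-1}-u^{t-1}).\]
Take $u=F_{i-1}$ and $v=F_i$, use $v-u\le p^*$ in the last term, and sum over $i$. We obtain
\[P\{m_W\ge\delta\}\le\frac1t+\frac{t-1}t\,\bE p^*+O(\sqrt\eta).\]
Equivalently, $1-\bE p^*\le\frac t{t-1}P\{m_W<\delta\}+O(\sqrt\eta)$, and \eqref{eq:top} gives the claim.

\emph{Part d).} Take $\Delta=\delta/3$, $t=2$ and $s=1$. The test $\I{j=h_W(\tilde x)}$ is $1$-simple. It equals $1$ at $j=y$ when $m_W(x,y)\ge\delta$ and \eqref{eq:coarse} holds. So $P\{m_W\ge\delta\}\le\bE p^*+2\eta$, and \eqref{eq:top} applies again.
\end{proof}

Theorem~\ref{thm:upper} also holds for a kernel with $\mathfrak K(x,x)\le1$ and a randomized classifier. The values $\ip{G_i,x}$ then form a Gaussian process with known covariance, which can be sampled one point at a time.

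We turn to the lower bounds. Each example will involve $t$ classes. The last of them wins only when $t$ hidden equalities all hold, and noticing this amounts to solving sparse LPN.

Fix $t\ge3$ and a prime $q$, and let $N=\lfloor k/t\rfloor$. Index $tN$ classes by pairs $(a,i)\in[t]\times[N]$, and give the remaining classes weight zero. Take orthonormal vectors $e_{a,i}$ and $e_{a,i,\nu}$, $\nu\in\bF_q$. For $j\in[N]^t$, $v\in\bF_q^t$ and a secret $z$, put
\[
x(j,v)=\frac1{\sqrt{2t}}\sum_{a=1}^t(e_{a,j_a}+e_{a,j_a,v_a}),\qquad
w_{(a,i)}=\frac{A_ae_{a,i}+(B_a-A_a)e_{a,i,z_i}}{\sqrt2\,(t+1)} .
\]
Here $A_a=a+2$ for $a<t$ and $A_t=0$, while $B_1=1$, $B_t=2$ and all other $B_a$ are $0$. All these vectors have norm at most $1$. Call this hypothesis $W_z$.

Let $\omega=\min\{1,4/(q+1)\}$ and $Z=t-1+\omega$. An equation $(j,\lambda,r)$ is turned into an example as follows. Choose a position $a\in[t]$ with probabilities $(1,\dots,1,\omega)/Z$. If $a<t$, choose $v$ uniformly. If $a=t$, choose $v$ uniformly subject to $\lambda\cdot v=r$. Output $x(j,v)$ with the label $(a,j_a)$. This procedure does not use $z$. Let $P_{\rm null}$ and $P_z$ be the laws of its output in the two models, and put
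\[\delta_t=\frac1{2(t+1)\sqrt t}\ge\frac13t^{-3/2},\qquad\beta_{t,q}=\frac1{t-1+3\omega/2},\qquad\e_{t,q}=\frac{q^{-t}}{4t}.\]

\begin{lemma}\label{lem:hard}
The pair $(P_z,W_z)$ is $(\delta_t,\beta_{t,q})$-regular, and $P_z\{h_{W_z}(x)=y\}\ge1/Z+2\e_{t,q}$. Under $P_{\rm null}$ every classifier is correct with probability at most $1/Z$.
\end{lemma}
\begin{proof}
Let $u_a=v_a-z_{j_a}$. In units of $\delta_t$, the class $(a,j_a)$ has score $A_a$ if $u_a\ne0$ and $B_a$ if $u_a=0$. All other classes have score $0$. If $u_a\ne0$ for some $a<t$, the largest such position wins. Otherwise position $1$ wins if $u_t\ne0$, and position $t$ wins if $u_t=0$. The winner always leads by at least one unit, and it is position $t$ exactly when $u=0$.

Under $P_z$ and given $j$, the pair $(a,u)$ has probability $q^{-t}/Z$ for $a<t$ and $q^{-t}\omega D(u)/Z$ for $a=t$, where
\[D(u)=\frac12+\frac q2\,\bP_\lambda\{\lambda\cdot u=0\}.\]
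For $u\ne0$ the last probability is at most $1/(q-1)$, so $D(u)\le3/2$. The winner then has conditional probability $1/(t-1+\omega D(u))\ge\beta_{t,q}$.

For $u=0$ we have $\omega D(0)=3/2$ if $q=2$, and $\omega D(0)=2$ if $q\ge3$. The winner has conditional probability $3/(2t+1)$ in the first case and $2/(t+1)\ge1/(t-1)$ in the second. Both are at least $\beta_{t,q}$. The accuracy of $h_{W_z}$ equals
\[\frac{1-q^{-t}+q^{-t}\omega D(0)}Z\ge\frac1Z+\frac{q^{-t}}{2t}.\]
Under $P_{\rm null}$ the position $a$ is independent of $x$, which gives the last claim.
\end{proof}

For $q\ge5$ we have $\omega D(u)\le1$ whenever $u\ne0$, so $h_{W_z}$ is even a Bayes classifier for $P_z$.

A \emph{statistical query} learner with tolerance $\tau$ sees no examples. It chooses functions $\psi(x,y)\in[-1,1]$ adaptively, and receives their expectations with adversarial errors of at most $\tau$.

\begin{theorem}\label{thm:lower}
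Let $t\ge3$, $q$ be prime, $\delta\le\delta_t$, $\beta\le\beta_{t,q}$, $\e\le\e_{t,q}$ and $0<a<t/2$. Consider learners that satisfy \eqref{eq:goal} for all $(\delta,\beta)$-regular pairs.
\begin{itemize}
\item[$a)$] Under the sparse LPN assumption, no efficient such learner uses $O(k^a)$ examples.
\item[$b)$] Unconditionally, every such statistical query learner with tolerance $k^{-a}$ makes $\exp(\Omega(k^{1-2a/t}))$ queries.
\end{itemize}
\end{theorem}
\begin{proof}
$a)$ Convert $O(N^a)$ equations into examples, which have dimension $O(k)$. Train on all but one, and accept if the last label is predicted correctly, aborting if the time bound is exceeded. By Lemma~\ref{lem:hard} we accept with probability at most $1/Z$ in the null model and at least $1/Z+\e_{t,q}$ in the planted model. This contradicts the assumption.

$b)$ For a query $\psi$, let $\bar\psi(j,\lambda,r)$ be its mean over the example produced from $(j,\lambda,r)$. The difference of its expectations under $P_z$ and $P_{\rm null}$ is
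\[
F(z)=\frac12\,\bE_{j,\lambda}\Big[\bar\psi\Big(j,\lambda,\sum_i\lambda_iz_{j_i}\Big)-\frac1q\sum_r\bar\psi(j,\lambda,r)\Big].
\]
The term of a tuple $j$ is bounded by $1$, depends only on $z_{j_1},\dots,z_{j_t}$, and has mean zero in each of them. Terms with different index sets are therefore orthogonal, and $\bE F^2\le\binom Nt^{-1}$.

By hypercontractivity \cite[Theorem 10.24]{OD}, a sum of functions of $t$ coordinates of a uniform $z\in\bF_q^N$ satisfies $\bP\{|F|>u\|F\|_2\}\le\exp(-\Omega(u^{2/t}))$ for large $u$, with constants depending on $t$ and $q$. Hence
\[\bP\{|F(z)|>k^{-a}\}\le\exp(-\Omega(k^{1-2a/t})).\]

Answer every query by its expectation under $P_{\rm null}$, and regard the accuracy of the output as one more query. The queries are then independent of $z$. If there are fewer than stated, a union bound shows that with probability $1-o(1)$ all answers are valid for $P_z$ and the accuracy is at most $1/Z+k^{-a}$. By Lemma~\ref{lem:hard}, this violates \eqref{eq:goal} for some $z$.
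\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
$a)$ The upper bound follows from Theorem~\ref{thm:upper}$\,a),b)$ with $t=\lfloor1/\beta\rfloor+1\le2/\beta$. For the lower bound take $q=2$, so that $\beta_{t,2}=1/(t+\frac12)$, and let
\[t=\big\lfloor\min\{1/\beta-1/2,\ (3\delta)^{-2/3}\}\big\rfloor .\]
If $t\ge3$, Theorem~\ref{thm:lower} gives $\kappa(\delta,\beta)\ge t/2$. Otherwise $\min\{1/\beta,\delta^{-2/3}\}$ is at most an absolute constant, and $\kappa\ge1$ suffices.

$b)$ The upper bound is Theorem~\ref{thm:upper}$\,a)$. For $t=2$ use $\kappa\ge1$. For $t\ge3$ we have $\beta_{t,q}\to1/(t-1)$ as $q\to\infty$, so Theorem~\ref{thm:lower} applies with a large fixed $q$.

$c)$ Use Theorem~\ref{thm:upper}$\,d)$ and $\kappa(\delta)\ge\kappa(\delta,\delta)$.
\end{proof}

The same law holds for statistical queries with no assumption. In our algorithm Lemma~\ref{lem:box} may be replaced by querying all $k^{s+1}$ numbers $\bE\,\xi\I{J=j}$ with tolerance $\gamma k^{-s-1}/2$ and taking their signs. So, once $\min\{1/\beta,\delta^{-2/3}\}$ exceeds an absolute constant, the inverse tolerance needed with polynomially many queries is $k^{\Theta(\min\{1/\beta,\delta^{-2/3}\})}$.

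\section{Related works and discussion}

\paragraph{Statistical bounds.} Table~1 expresses the known margin bounds as sample sizes. They concern uniform convergence and place no limit on computation. Nor do the recent optimal bounds in terms of combinatorial dimensions \cite{Pab}. Theorem~\ref{thm:main} does not contradict them. It shows that an efficient learner cannot reach the error which they promise to a minimizer of the margin error. Our class is contained in the $p$-norm class of \cite{MR} with radius $\Lambda=k^{1/p}$, so this applies to every bound polynomial in $k$ and $\Lambda$.

\begin{table}[ht]
\centering
\begin{tabular}{c|l|l|l}
Examples, $\tilde O(\cdot)$ & Guarantee & Efficient & Paper\\
\hline\hline
$k^4$ & \eqref{eq:goal}, all pairs & no & \cite{KP}\\
$k^2$ & \eqref{eq:goal}, all pairs & no & \cite{MR,KMS}\\
$k$ & \eqref{eq:goal}, all pairs & no & \cite{Zhang,Lei,FR}\\
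\hline
$k^{t/2}$ & factor $t/(t-1)$, all pairs & yes & this paper\\
$k^{\Theta(\min\{1/\beta,\delta^{-2/3}\})}$ & \eqref{eq:goal}, regular pairs & yes & this paper\\
$k^{\Omega(\delta^{-2/3})}$ to $k^{O(\delta^{-2})}$ & \eqref{eq:goal}, all pairs & yes & this paper
\end{tabular}
\caption{Dependence on the number of classes for fixed $\delta$, $\beta$ and $\e$.}
\end{table}

\paragraph{Computational sample complexity.} The closest earlier work is that of Daniely, Linial \& Shalev-Shwartz \cite{DLS}. They used random constraint satisfaction to separate the statistical and computational sample complexities of halfspaces over sparse vectors, and we follow their plan of turning an improper learner into a distinguisher. Their gap is in the dimension, and no such gap exists for two classes with a fixed Euclidean margin. Ours is caused by the number of classes. The proof of Theorem~\ref{thm:lower}$\,b)$ follows the approach of Feldman, Perkins \& Vempala \cite{FPV}.

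\paragraph{Efficient multi-class learning with noise.} Diakonikolas et al.\ \cite{DMRT} proved super-polynomial statistical query lower bounds in the dimension for three classes with random noise. Their instances do not have a constant margin. Recent efficient algorithms assume Gaussian marginals \cite{DIM}, log-concave marginals \cite{DKM}, or concentration together with a margin \cite{AZ}. For example, \cite{DKM} obtains an approximation factor of roughly $k$ in fully polynomial time. Theorem~\ref{thm:upper}$\,c)$ is incomparable with these results. It allows any distribution and has a factor independent of $k$, but it competes with the margin error and its constants grow very quickly with $1/\delta$.

\paragraph{Techniques.} Several tools are borrowed. Sign sketches are Charikar's hashing scheme \cite{Charikar}, and learning with a margin through random projections goes back to \cite{AV}. Lemma~\ref{lem:boost} is a boosting argument of the kind used for multicalibration \cite{TTV,HKRR}. Lemmas~\ref{lem:matrix} and~\ref{lem:box} adapt methods from tensor completion and the refutation of semirandom constraints: pairing entries that share an index \cite{BM}, treating frequent pairs separately \cite{AGK}, and diagonal reweighting \cite{HKM}. The balance that produces the exponent $2/3$ resembles the cube-root trade-off of Klivans \& Servedio for DNF formulas \cite{KS}. The new steps are the identity \eqref{eq:ident}, which uses the uniqueness of the winning class to inspect one label per level, the induction showing that the winner enters the list, and the matching construction of Lemma~\ref{lem:hard}.

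\section{Conclusion}
Under the sparse LPN assumption, efficient multi-class margin learning has no risk bound that is a fixed polynomial in the number of classes. For regular pairs the exponent of $k$ has order $\min\{1/\beta,\delta^{-2/3}\}$. It is known exactly when the margin is small and $1/\beta$ is not an integer.

For arbitrary distributions our bounds do not match: we prove only that the exponent lies between orders $\delta^{-2/3}$ and $\delta^{-2}$. We also do not know whether $2$ is the best approximation factor attainable efficiently from $\tilde O(k)$ examples.

\begin{thebibliography}{99}\small
\bibitem{AGK} J.~Abascal, V.~Guruswami, P.~Kothari. Strongly refuting all semi-random Boolean CSPs. \emph{SODA}, 2021.
\bibitem{AZ} R.~Adhikari, S.~Zeng. Efficient and noise-tolerant PAC learning of multiclass linear classifiers. arXiv:2605.18662, 2026.
\bibitem{Alek} M.~Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
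\bibitem{AN} N.~Alon, A.~Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.} 35, 2006.
\bibitem{AV} R.~Arriaga, S.~Vempala. An algorithmic theory of learning: robust concepts and random projection. \emph{Machine Learning} 63, 2006.
\bibitem{BM} B.~Barak, A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. \emph{COLT}, 2016.
\bibitem{BS} S.~Ben-David, H.~U.~Simon. Efficient learning of linear perceptrons. \emph{NIPS}, 2000.
\bibitem{Charikar} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem{DLS} A.~Daniely, N.~Linial, S.~Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NIPS}, 2013.
\bibitem{DIJL} Q.~Dao, Y.~Ishai, A.~Jain, H.~Lin. Multi-party homomorphic secret sharing and sublinear MPC from sparse LPN. \emph{CRYPTO}, 2023.
\bibitem{DIM} I.~Diakonikolas, G.~Iakovidis, M.~Ma. Polynomial-time robust multiclass linear classification under Gaussian marginals. arXiv:2605.21428, 2026.
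\bibitem{DKM} I.~Diakonikolas, D.~Kane, M.~Ma. Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961, 2026.
\bibitem{DMRT} I.~Diakonikolas, M.~Ma, L.~Ren, C.~Tzamos. Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413, 2025.
\bibitem{Feige} U.~Feige. Relations between average case complexity and approximation complexity. \emph{STOC}, 2002.
\bibitem{FPV} V.~Feldman, W.~Perkins, S.~Vempala. On the complexity of random satisfiability problems with planted solutions. \emph{STOC}, 2015.
\bibitem{FR} D.~Foster, A.~Rakhlin. $\ell_\infty$ vector contraction for Rademacher complexity. arXiv:1911.06468, 2019.
\bibitem{HKRR} \'U.~H\'ebert-Johnson, M.~Kim, O.~Reingold, G.~Rothblum. Multicalibration: calibration for the (computationally-identifiable) masses. \emph{ICML}, 2018.
\bibitem{HKM} J.-T.~Hsieh, P.~Kothari, S.~Mohanty. A simple and sharper proof of the hypergraph Moore bound. \emph{SODA}, 2023.
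\bibitem{KS} A.~Klivans, R.~Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{J. Comput. Syst. Sci.} 68, 2004.
\bibitem{KP} V.~Koltchinskii, D.~Panchenko. Empirical margin distributions and bounding the generalization error of combined classifiers. \emph{Ann. Statist.} 30, 2002.
\bibitem{KMOW} P.~Kothari, R.~Mori, R.~O'Donnell, D.~Witmer. Sum of squares lower bounds for refuting any CSP. \emph{STOC}, 2017.
\bibitem{KMS} V.~Kuznetsov, M.~Mohri, U.~Syed. Multi-class deep boosting. \emph{NIPS}, 2014.
\bibitem{Lei} Y.~Lei, \"U.~Dogan, D.-X.~Zhou, M.~Kloft. Data-dependent generalization bounds for multi-class classification. \emph{IEEE Trans. Inform. Theory} 65, 2019.
\bibitem{MR} Yu.~Maximov, D.~Reshetova. Tight risk bounds for multi-class margin classifiers. arXiv:1507.03040, 2015.
\bibitem{OD} R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
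\bibitem{Pab} C.~Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.
\bibitem{TTV} L.~Trevisan, M.~Tulsiani, S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. \emph{CCC}, 2009.
\bibitem{Tropp} J.~Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 2015.
\bibitem{Zhang} T.~Zhang. Statistical analysis of some multi-category large margin classification methods. \emph{JMLR} 5, 2004.
\end{thebibliography}

\end{document}
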